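# On Strongly Polynomial Approximation of Low-Rank Functions Over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FPTAS of Mittal and Schulz minimizes a monotone, polynomially growing function of a fixed number $k$ of positive linear forms over a polytope. It solves $O((\log(M/m)/\epsilon)^k)$ linear programs, where $[m,M]$ is the range of the forms. We ask whether the dependence on the size of the numbers can be removed. For the objective vectors and the right-hand side it can: we replace $M/m$ by the circuit imbalance of the constraint matrix, and obtain a strongly polynomial FPTAS when that matrix has small integer entries. For general matrices, a constant-factor approximation of the minimum of a product of two positive variables in polynomially many arithmetic operations would solve mixed 0/1 feasibility in polynomially many operations. The same approximation problem is NP-hard for floating-point input. Finally, for each posynomial objective we read off an integer $d$ from its Newton polytope. At fixed accuracy, $O(L^d\log L)$ linear programs suffice when the forms lie in $[2^{-L},2^L]$. If $d\ge1$, the Strong Exponential Time Hypothesis excludes running times with a smaller exponent of $L$ on floating-point input.

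## 1 Introduction

Many approximation schemes for non-convex problems try every order of magnitude of a few key quantities. Their running time therefore grows with the length of the numbers in the input. For exact algorithms, such as those for network flows, dependence of this kind has often turned out to be avoidable. In this paper we examine it for the problem

$$\begin{array}{ll}\min & f(x)=g(a_1^Tx,\ldots,a_k^Tx)\\ \text{s.t.} & x\in P=\{x\in\mathbb R^n: Bx\ge b\}.\end{array}\tag{1}$$

Here $k$ is fixed, $P$ is a non-empty polytope with $r$ inequalities, and $N=n+r$. We write $A$ for the matrix with rows $a_i^T$, and OPT for the optimal value. Mittal and Schulz (2013) gave a fully polynomial time approximation scheme (FPTAS) for (1), for continuous $g$ and positive OPT, under three conditions that we also adopt:

1. $g$ is non-decreasing in each argument on $\mathbb R^k_+$;
2. there is a constant $c$ with $g(\lambda y)\le\lambda^cg(y)$ whenever $y\in\mathbb R_+^k$ and $\lambda>1$;
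3. each $a_i^Tx$ is positive on $P$.

If the forms take values in $[m,M]$, their scheme solves $O((\log(M/m)/\epsilon)^k)$ linear programs. Since this is the *number* of linear programs, even a strongly polynomial algorithm for linear programming would not make the scheme strongly polynomial. Is this search over magnitudes necessary, and if so, which input numbers make it so?

**Our results:**

1. **Objective vectors and right-hand sides do not matter.** Under Conditions 1–3, it suffices to minimize $O\big((n^2\epsilon^{-1}\log(2n\kappa/\epsilon))^{k-1}\big)$ linear functions over $P$, where $\kappa$ is a given bound on the circuit imbalance of $B$ (Section 3). This yields a strongly polynomial FPTAS over flow, transportation and multicommodity flow polytopes, with arbitrary capacities and any costs satisfying Condition 3. For quasi-concave $f$ the solution is a vertex.

2. **The constraint matrix does matter.** Approximating $\min y_1y_2$ within a constant factor in $\mathrm{poly}(N)$ arithmetic operations would solve mixed 0/1 feasibility in polynomially many operations. For the decision versions the converse holds as well. Approximating the optimal value is NP-hard when the data are floating-point numbers. It is also NP-hard in the ordinary encoding if second-order cone constraints are allowed (Sections 5.2 and 5.3).

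3. **The exponent for every posynomial.** We define an integer $d(g)$ such that $O(L^{d(g)}\log L)\cdot\mathrm{poly}(1/\epsilon)$ linear programs suffice when the forms lie in $[2^{-L},2^L]$ (Section 4). It equals $k-1$ for products, $t$ for bi-linear functions with $t$ products, and $0$ for the mean-risk objective. If $d(g)\ge1$, the Strong Exponential Time Hypothesis (SETH) rules out time $L^{d(g)-\delta}\mathrm{poly}(N)$ on floating-point input. If $d(g)\ge2$, it does so on ordinary input too (Section 5.4).

The algorithm rests on the observation that a circuit of $B$ cannot distinguish a large ratio of two costs from a much larger one. The lower bounds rest on a polytope that decodes the *order of magnitude* of a point into a string of digits. A search over magnitudes then becomes a search over truth assignments.

**Related work:** Geometric grids underlie the approximate Pareto sets of Papadimitriou and Yannakakis (2000) and Diakonikolas and Yannakakis (2008). They also underlie the schemes of Kern and Woeginger (2007), Goyal and Ravi (2013), and Hildebrand, Weismantel, and Zemmer (2016). The size of these grids depends on the range of the objective values. For 0/1 problems with non-negative costs, the dependence can be removed by the familiar device of guessing the largest cost used. That device does not cover general right-hand sides or costs of both signs.

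Our first result is an analogue for (1) of the theorems of Tardos (1986) and Vavasis and Ye (1996) on linear programming. Its tools are surveyed by Ekbatani, Natura, and Végh (2022). Shrinking large gaps in a weight vector is an idea found in Frank and Tardos (1987). Helfrich et al. (2022) use it for multi-parametric approximation, with a cut-off that depends on the range of the objective values.

Matsui (1996) proved that minimizing a product of two positive linear functions *exactly* is NP-hard. Hochbaum (1994) excluded strongly polynomial algorithms for certain non-linear allocation problems, through the difficulty of approximating roots. That obstacle is absent for products, whose minimum is at a vertex. Bringmann, Künnemann, and Węgrzycki (2019) showed that removing scaling from approximate min-plus products is equivalent to computing exact min-max products, a polynomially solvable problem. Allamigeon et al. (2018) used doubly exponential coefficients to build small linear programs with exponentially many scales, in a lower bound for interior point methods. Their example inspired our construction. We know of no earlier lower bound of the present kind for (1).

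## 2 Preliminaries on Circuits and Models of Computation

An *arithmetic algorithm* performs additions, subtractions, multiplications, divisions and comparisons of rationals at unit cost. Input numbers are given by their numerators and denominators. In our upper bounds, an evaluation of $g$ is one oracle call. The algorithm is *strongly polynomial* if it takes $\mathrm{poly}(N)$ steps and its numbers have size polynomial in the input size. For an approximation scheme, these bounds may also be polynomial in $1/\epsilon$.

In *floating-point input*, a number is written as $p2^e$, with a rational $p$ and an integer $e$ in binary, and time is measured in bit operations. All logarithms have base two.

The *gap problem* for $y\in\mathbb R^k$ is the linear program that asks for $x\in P$ with $Ax\le y$, or for a statement that there is none. For a positive integer $U$ we use the grid

$$G_U=\{2^t(1+l/U): t\in\mathbb Z,\ l=0,\ldots,U-1\}.$$

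Rounding a positive number up to $G_U$ multiplies it by at most $1+1/U$.

**Definition 2.1** *A* circuit *of $B$ is a non-zero vector of inclusion-minimal support in $\{Bx:x\in\mathbb R^n\}$. The* circuit imbalance *$\kappa(B)$ is the largest ratio $|h_j/h_l|$ of two non-zero entries of a circuit $h$.*

By Cramer's rule, $\kappa(B)\le(nH)^n$ if $B$ has integer entries of absolute value at most $H$. If $B$ is totally unimodular, then $\kappa(B)=1$. We write $h^+$ and $h^-$ for the positive and negative parts of $h$, so that $h=h^+-h^-$.

**Theorem 2.2 (Rockafellar (1969))** *Every vector $u=Bx$ is a finite sum of circuits $h$ such that $\sum h^+=u^+$ and $\sum h^-=u^-$.*

**Theorem 2.3 (Tardos (1986))** *A linear program and its dual can be solved with numbers of polynomial size, in a number of arithmetic steps that is polynomial in the encoding length of the constraint matrix alone.*

## 3 The Approximation Scheme

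Let $0<\epsilon\le1$, and suppose that a number $\kappa\ge\kappa(B)$ is given. We construct a small set of weight vectors, minimize the corresponding weighted sums of the forms, and combine the resulting vertices.

### 3.1 Formulation of the FPTAS

We first make the costs non-negative. Let $\mu_i=\min_{x\in P}a_i^Tx>0$, and let $s_i\in\mathbb R^r_+$ be an optimal basic solution of the dual program. Then $B^Ts_i=a_i$ and $b^Ts_i=\mu_i$, so

$$a_i^Tx=\mu_i+s_i^T(Bx-b).\tag{2}$$

Each $s_i$ has between $1$ and $n$ non-zero entries. Let $I=\{(i,j):s_{ij}>0\}$. For a positive weight vector $w\in\mathbb R^k$ and a pair $p=(i,j)\in I$, put

$$s(w)=\sum_iw_is_i,\qquad \tau_p(w)=w_is_{ij}.$$

Set $U=\lceil10k/\epsilon\rceil$ and $\eta=1/U$. Let $\Gamma$ be the least power of two that is at least $kn\kappa U$, and write $[t]=\min\{\Gamma,\max\{1/\Gamma,t\}\}$. We call positive vectors $w$ and $v$ *equivalent* if

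$$[\tau_p(w)/\tau_q(w)]=[\tau_p(v)/\tau_q(v)]\quad\text{for all }p,q\in I.$$

The weight set $W$ consists of all vectors obtained in the following way. Choose a spanning tree on $\{1,\ldots,k\}$, root it at $1$, and put $w_1=1$. For each edge from a parent $i$ to a child $i'$, choose $(i,j),(i',j')\in I$ and $t\in G_U\cap[1/\Gamma,\Gamma]$, and put $w_{i'}=t\,w_is_{ij}/s_{i'j'}$. For fixed $k$,

$$|W|=O\big((n^2U\log\Gamma)^{k-1}\big).$$

**Lemma 3.1** *For every positive $w$ there are a vector $v$ equivalent to $w$ and a vector $v'\in W$ with $v\le v'\le(1+\eta)^{k-1}v$.*

*Proof.* Join $i$ and $i'$ by an edge if some ratio $\tau_{(i',j')}(w)/\tau_{(i,j)}(w)$ lies in $[1/\Gamma,\Gamma]$. Suppose this graph is disconnected, and multiply the weights in one component by a factor $t>0$. The factors that create an edge leaving the component form a non-empty finite union of compact intervals, which does not contain $1$.

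Move $t$ from $1$ towards this set until it first reaches it. During the move, each ratio across the cut stays in $(0,1/\Gamma]$ or stays in $[\Gamma,\infty)$, and all other ratios are unchanged. The new vector is thus equivalent to $w$, and its graph has fewer components.

Repeating this step gives an equivalent vector $v$ with a connected graph. Normalize it so that $v_1=1$, and choose a spanning tree. For each tree edge, round the child-to-parent ratio that witnesses the edge up to $G_U$. The result is still in $[1/\Gamma,\Gamma]$, so the rounded ratios define a vector $v'\in W$. The bounds follow because a path from the root has at most $k-1$ edges. $\square$

The vectors $w$ and $v'$ can be arbitrarily far apart. Nevertheless, an optimal solution for $v'$ is nearly optimal for $w$.

**Lemma 3.2** *Let $w,v,v'$ be as in Lemma 3.1, and let $x$ minimize $v'^TAx$ over $P$. Then $w^TAx\le(1+\epsilon)w^TAx'$ for every $x'\in P$.*

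*Proof.* Let $z=Bx-b$ and $z'=Bx'-b$. Decompose $z'-z$ by Theorem 2.2, and let $h$ be one of the circuits. We claim that

$$s(w)^Th^-\le(1+\epsilon)\,s(w)^Th^+.\tag{3}$$

Since $z+h\ge\min(z,z')\ge0$, the vector $z+h$ is the slack vector of a point of $P$. Optimality of $x$ and (2) give $s(v')^Th^-\le s(v')^Th^+$. With $\lambda=(1+\eta)^{k-1}\le1+2(k-1)\eta\le2$, it follows that

$$s(v)^Th^-\le\lambda\,s(v)^Th^+.\tag{4}$$

Let $I_h=\{(i,j)\in I:h_j\ne0\}$. If $I_h$ is empty, both sides of (3) vanish. Otherwise let $q=(i_0,j_0)$ maximize $\tau_q(w)$ over $I_h$. Inequalities (3) and (4), and equivalence, are unaffected by multiplying $w$, $v$ or $h$ by positive scalars. So we may assume $\tau_q(w)=\tau_q(v)=|h_{j_0}|=1$.

For $p\in I_h$ we have $\tau_p(w)\le1$. By equivalence, $\tau_p(w)$ and $\tau_p(v)$ are either equal or both at most $1/\Gamma$. As $|I_h|\le kn$ and $\|h\|_\infty\le\kappa$,

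$$|s(w)^Th^\pm-s(v)^Th^\pm|\le kn\kappa/\Gamma\le\eta.$$

Write $\pi=s(w)^Th^+$ and $\nu=s(w)^Th^-$. The term of $q$ shows that $\pi+\nu\ge1$. Hence (4) gives $\nu\le\lambda\pi+3\eta\le\lambda\pi+3\eta(\pi+\nu)$, and therefore

$$\nu\le\frac{\lambda+3\eta}{1-3\eta}\,\pi\le(1+10k\eta)\pi\le(1+\epsilon)\pi.$$

This proves (3).

Summing (3) over the circuits gives $s(w)^T(z-z')^+\le(1+\epsilon)s(w)^T(z'-z)^+$. Add the non-negative number $w^T\mu+s(w)^T\min(z,z')$ to both sides. By (2), the left side becomes $w^TAx$, and the right side is at most $(1+\epsilon)w^TAx'$. $\square$

### 3.2 Outline of the FPTAS

1. Compute $s_1,\ldots,s_k$ and the weight set $W$.
2. For each $w\in W$, find a vertex minimizing $w^TAx$ over $P$. Let $V$ be the set of these vertices.
3. If $f$ is known to be quasi-concave, return the best point of $V$. Otherwise put $U'=\lceil k(k+1)/\epsilon\rceil$, and return the best convex combination of at most $k+1$ points of $V$ whose coefficients are multiples of $1/U'$.

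**Theorem 3.3** *Under Conditions 1–3, the algorithm returns a $(1+\epsilon)^{2c}$-approximate solution of (1). It solves $O\big((n^2\epsilon^{-1}\log(2n\kappa/\epsilon))^{k-1}\big)$ linear programs over $P$, and takes $\mathrm{poly}(N,\log\kappa,1/\epsilon)$ further steps. For quasi-concave $f$ it returns a vertex.*

*Proof.* Let $x^*$ be optimal. Suppose that $(1+\epsilon)Ax^*\notin\mathrm{conv}(AV)+\mathbb R^k_+$. By separation, some $w\ge0$ satisfies $w^TAx>(1+\epsilon)w^TAx^*$ for all $x\in V$. Since $V$ is finite, we may take $w$ positive. This contradicts Lemmas 3.1 and 3.2.

So some $\bar x\in\mathrm{conv}(V)$ has $A\bar x\le(1+\epsilon)Ax^*$, and Conditions 1 and 2 give $f(\bar x)\le(1+\epsilon)^c\,\mathrm{OPT}$. If $f$ is quasi-concave, a point of $V$ is at least as good as $\bar x$.

In general, Carathéodory's theorem in $\mathbb R^k$ lets us assume that $\bar x$ combines at most $k+1$ points of $V$. Round all coefficients but the largest down to multiples of $1/U'$, and add the deficit to the largest. That coefficient is at least $1/(k+1)$ and grows by at most $k/U'$. No coefficient grows by a factor greater than $1+\epsilon$, so the new point $x$ has $Ax\le(1+\epsilon)^2Ax^*$. Step 3 examines it, among $O(|V|^{k+1}U'^k)$ candidates. $\square$

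Take $\kappa=(nH)^n$ and solve the linear programs by Theorem 2.3, converting solutions to basic ones by Gaussian elimination. Each weight is a product of a fixed number of grid points and ratios of dual values, so all numbers have polynomial size. We obtain the following.

**Corollary 3.4** *Suppose Conditions 1–3 hold and $B$ has integer entries of absolute value at most $H=2^{\mathrm{poly}(N)}$. Then (1) has a strongly polynomial FPTAS, for arbitrary rational $b,a_1,\ldots,a_k$.*

The corollary does not extend to sums of ratios, for a reason of the kind identified by Hochbaum (1994). Consider minimizing $x+a/x$ over $[1,a]$, for an integer $a$. An arithmetic algorithm with a bounded number of steps follows the same branches for all large $a$, and so outputs a fixed rational function of $a$. Its output is $\Theta(1)$ or $\Theta(a)$ and has value $\Omega(a)$, whereas the optimum is $2\sqrt a$.

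## 4 The Special Case of Posynomials

We now allow any constraint matrix, and fix a *posynomial*

$$g(y)=\sum_{\alpha\in S}g_\alpha y^\alpha,\qquad y^\alpha=\prod_i y_i^{\alpha_i}.$$

Here $S\subset\mathbb Q^k_+$ is finite, the $g_\alpha$ are positive rationals, and every variable occurs with a positive exponent in some term. Conditions 1 and 2 hold, with $c=\max_\alpha\|\alpha\|_1$. From now on, constants may depend on $g$.

**Definition 4.1** *For $z\in\mathbb R^k$, let $F(z)$ be the set of $\alpha\in S$ that maximize $\alpha^Tz$. Call $F(z)$* full *if every coordinate is positive in some member of $F(z)$. Define*

$$d(g)=\max\{k-\operatorname{rank}F(z): F(z)\text{ is full}\}.$$

The sets $F(z)$ correspond to the faces of the Newton polytope of $g$, and $F(0)=S$ is full. For the posynomial objectives treated by Mittal and Schulz, the exponent vectors have disjoint supports, so $S$ is the only full set. This gives:

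- $d=k-1$ for the product $y_1\cdots y_k$;
- $d=t$ for the bi-linear function $y_0+\sum_{i=1}^ty_iy_i'$, which has $2t+1$ arguments;
- $d=0$ for the mean-risk objective $y_1+\sqrt{y_2}$.

**Theorem 4.2** *Suppose we are given $L\ge2$ with $2^{-L}\le a_i^Tx\le2^L$ on $P$ for all $i$. Then a $(1+\epsilon)$-approximate solution of (1) can be found by solving $O(L^{d(g)}\log L)\cdot\mathrm{poly}(1/\epsilon)$ gap problems.*

*Proof.* Let $d=d(g)$. Choose $U=O(1/\epsilon)$ so that $\beta=(1+1/U)^c(1+|S|/U)$ satisfies $(1+1/U)\beta\le1+\epsilon$. Put $\Lambda=\log(2U)$, and let $C$ be a sufficiently large constant.

For a threshold $\theta$ with $|\log\theta|=O(L)$, we solve the gap problem for every $y\in G_U^k$ such that

- $g(y)\le\beta\theta$ and $\|\log y\|_\infty\le CL$, and
- for some full set $F$, all $\alpha\in F$ satisfy $|\alpha^T\log y-\log\theta|\le C\Lambda$.

(Integer parts of the logarithms suffice for these tests.) A full set contains $k-d$ independent vectors, which we can complete to a basis with $d$ unit vectors. Hence there are $O(L^d\Lambda^{k-d}U^k)$ such points $y$. Any solution found has value at most $\beta\theta$.

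We claim that a solution is found whenever $\theta\ge\mathrm{OPT}$. Start from $Ax^*$, where $x^*$ is optimal. For $i=1,\ldots,k$ in turn, increase coordinate $i$, if necessary, until some term of $g$ containing it is at least $\theta/U$. Call the result $\hat y$. Every term either kept its value or is at most $\theta/U$. So all terms are at most $\theta$, and $g(\hat y)\le(1+|S|/U)\theta$. Since each variable occurs in a term and is at least $2^{-L}$, we also have $\|\log\hat y\|_\infty=O(L)$.

Let $F'$ index the terms that are at least $\theta/U$ at $\hat y$. Every variable occurs in one of them. The point $(\log\hat y,\log\theta)$ violates the system

$$\alpha^Tz\le t\quad(\alpha\in S),\qquad\alpha^Tz=t\quad(\alpha\in F')$$

by $O(\Lambda)$, and the system has the solution $0$. By the theorem of Hoffman (1952), the distance to the solution set of a feasible linear system is at most the violation times a constant depending on its matrix. So there is a solution $(z,t)$ at distance $O(\Lambda)$. The set $F(z)$ contains $F'$ and is therefore full, and $\alpha^Tz=t$ on it. Rounding $\hat y$ up to $G_U^k$ now gives a tested point $y\ge Ax^*$. This proves the claim.

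Finally, bisect over the $O(UL)$ points of $G_U$ from just below $g(2^{-L}\mathbf 1)$ to just above $g(2^L\mathbf 1)$. After $O(\log(UL))$ rounds we have a successful threshold whose predecessor is below OPT. Its solution has value at most $(1+1/U)\beta\,\mathrm{OPT}$. $\square$

If $d(g)=0$, the number of linear programs is thus only doubly logarithmic in the range. The next section shows that every other posynomial is hard.

## 5 Inapproximability for General Constraint Matrices

The *threshold problem* asks whether $\mathrm{OPT}\le\theta$ for a given $\theta>0$. In the *coarse threshold problem* we are promised that either $\mathrm{OPT}\le\theta$ or $\mathrm{OPT}>2^N\theta$. Any constant-factor approximation solves the coarse problem once $N$ exceeds a constant. (With fractional exponents, $g$ can be compared with $\theta$ up to a constant factor by comparing integer powers of its terms.)

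### 5.1 A Polytope that Decodes Orders of Magnitude

Fix a posynomial with $d=d(g)\ge1$, and a full set $F=F(z)$ of rank $k-d$. The conditions defining $z$ are rational and homogeneous, so we may assume that $z$ and all $\alpha^Tz$ are integral. Let $t=\max_{\alpha\in S}\alpha^Tz$.

Let $\gamma$ be the average of the vectors in $F$. Since $F$ is full, its least entry $\gamma_{\min}$ is positive. Put $\sigma=\|\gamma\|_1$ and $g_{\min}=\min_\alpha g_\alpha$. Fix an integer $K>\max\{c,\,6\sigma/\gamma_{\min}\}$.

Let $\mathcal D$ be a set of $Q\ge2$ integer vectors orthogonal to all members of $F$. We call them *digits*, and put $E=\max_{e\in\mathcal D}\|e\|_\infty$. The difference of two distinct digits is a non-zero integer vector orthogonal to $\gamma$, so it has a positive entry. Thus, with the maximum taken coordinatewise,

$$\gamma^T\max(e,e')=\gamma^T(e-e')^+\ge\gamma_{\min}\qquad(e\ne e').\tag{5}$$

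Given a number of levels $\ell\ge1$ and a factor $\rho\ge1$, choose an integer $R_0$ with

$$R_0\ge\max\{2Q,2^\ell\},\qquad R_0^\sigma\ge\rho\,g(\mathbf 1)/g_{\min}.\tag{6}$$

For $j=1,\ldots,\ell$, let $R_j=R_{j-1}^{1+KE}$. For a digit $e$, let $D_{je}$ be the diagonal matrix with entries $R_{j-1}^{Ke_1},\ldots,R_{j-1}^{Ke_k}$.

The variables are vectors $v_0,\ldots,v_\ell\in\mathbb R^k_+$, together with vectors $u_{je}\in\mathbb R_+^k$ and scalars $p_{je}\ge0$ for $1\le j\le\ell$ and $e\in\mathcal D$. The constraints are

$$p_{je}\mathbf 1\le R_{j-1}D_{je}^{-1}v_j,\tag{7a}$$

$$u_{je}\le D_{je}^{-1}v_j,\qquad u_{je}\le R_{j-1}p_{je}\mathbf 1,\tag{7b}$$

$$v_{j-1}\le\sum_{e\in\mathcal D}u_{je},\tag{7c}$$

$$v_j\ge R_j^{-1}\mathbf 1\quad(j=0,\ldots,\ell),\qquad v_\ell\le R_\ell\mathbf 1.\tag{7d}$$

They bound every variable. With $Z=R_\ell^K$, define the linear forms and the threshold by

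$$a_i^Tx=Z^{z_i}(v_\ell)_i,\qquad\theta=g(\mathbf 1)Z^t.$$

The forms are positive by (7d). Informally, $p_{je}$ detects whether the leading digit of $\log v_j$ is $e$, and $v_{j-1}$ is what remains when that digit is removed.

**Lemma 5.1** *The polytope (7) has the following properties.*

(a) *It has a point at which all $p_{je}$ equal $1$.*

(b) *For any digits $e^1,\ldots,e^\ell$, it has a point with $f\le\theta$ at which $p_{je}=1$ for $e=e^j$ and $p_{je}=0$ otherwise.*

(c) *For every point with $f\le\rho\theta$, there are digits $e^1,\ldots,e^\ell$ such that $\sum_j\sum_{e\ne e^j}p_{je}<1/R_0$.*

*Proof.* For (a), take $v_j=R_j\mathbf 1$ and $u_{je}=R_{j-1}\mathbf 1$, and note that $D_{je}^{-1}v_j\ge R_{j-1}\mathbf 1$.

For (b), take $v_0=\mathbf 1$, $v_j=D_{je^j}v_{j-1}$ and $u_{je^j}=v_{j-1}$, and set the other $u_{je}$ to zero. By induction, the entries of $v_j$ lie in $[1/R_j,R_j]$, and (7) follows. For $\alpha\in F$, orthogonality gives $v_\ell^\alpha=1$, so $(Ax)^\alpha=Z^t$. For $\alpha\in S\setminus F$ we have $(Ax)^\alpha\le Z^{t-1}R_\ell^c\le Z^t$. Hence $f\le\theta$.

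For (c), observe that

$$f(x)\ge g_{\min}\max_{\alpha\in F}(Ax)^\alpha\ge g_{\min}(Ax)^\gamma=g_{\min}Z^tv_\ell^\gamma.$$

By (6), $v_\ell^\gamma\le R_0^\sigma$. We prove by downward induction on $j$ that

$$v_j^\gamma\le(2^{\ell-j}R_0)^\sigma.\tag{8}$$

Assume (8) for some $j\ge1$, and write $R=R_{j-1}$. In particular, $v_j^\gamma\le R^{2\sigma}$. Call a digit $e$ *active* if $p_{je}\ge R^{-3}$.

If two digits $e,e'$ were active, (7a) would give $(v_j)_i\ge R^{-4+K\max(e_i,e'_i)}$ for all $i$. By (5), this implies $v_j^\gamma\ge R^{-4\sigma+K\gamma_{\min}}>R^{2\sigma}$, a contradiction. So at most one digit is active.

By (7b), (6) and (7d), the inactive digits contribute at most

$$QR^{-2}\mathbf 1\le\tfrac1{2R}\mathbf 1\le\tfrac12v_{j-1}$$

to the sum in (7c). Hence there is exactly one active digit $e^j$, and $v_{j-1}\le2D_{je^j}^{-1}v_j$. Since $\gamma^Te^j=0$, we get $v_{j-1}^\gamma\le2^\sigma v_j^\gamma$, which completes the induction.

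Over all levels, the inactive $p_{je}$ sum to at most $\ell QR_0^{-3}<1/R_0$. $\square$

The numbers of variables and constraints do not depend on $R_0$. In each reduction below, we may therefore first determine $N$, then put $\rho=2^N$, and then choose $R_0$.

### 5.2 Floating-Point Data and Conic Constraints

Given a CNF formula with no empty clause, divide its variables into $\ell$ blocks of $\log Q$ variables each, padding if necessary. Identify the digits with the truth assignments to a block. For each clause, add to (7) the constraint

$$\sum\{p_{je}:\text{assigning }e\text{ to block }j\text{ satisfies the clause}\}\ge1.\tag{9}$$

Let $R_0$ be the least power of two that satisfies (6), so that $\log R_0=O(N)$. All non-zero entries of $A$, $B$ and $b$ are then signed powers of two.

**Lemma 5.2** *The polytope given by (7) and (9) is non-empty. If the formula is satisfiable, then $\mathrm{OPT}\le\theta$. Otherwise $\mathrm{OPT}>2^N\theta$.*

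*Proof.* The first two statements follow from parts (a) and (b) of Lemma 5.1. Suppose a point has $f\le2^N\theta$. By part (c), every sum (9) must contain some $p_{je^j}$. Thus $e^1,\ldots,e^\ell$ is a satisfying assignment. $\square$

The gap problem for these polytopes is easy. Set $v_\ell$ to the largest vector permitted by the query and by $v_\ell\le R_\ell\mathbf 1$. For $j=\ell,\ldots,1$, give $p_{je}$, $u_{je}$ and $v_{j-1}$ the largest values permitted by (7a)–(7c). The resulting point dominates every feasible one, so it only remains to check the lower bounds in (7d) and (9). This single pass uses only sums, minima and multiplications by positive constants. The hardness in Theorems 5.3 and 5.6 therefore does not come from solving the individual linear programs.

**Theorem 5.3** *If $d(g)\ge1$, the coarse threshold problem is NP-hard for floating-point input.*

*Proof.* Apply Lemma 5.2 with two fixed digits. The binary exponents of the data are $O((1+KE)^\ell N)$ in absolute value, so they have polynomially many bits and can be computed in polynomial time. $\square$

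Conic constraints can generate such coefficients by repeated squaring, a well-known device (see Ramana (1997)). This gives a result in the ordinary encoding.

**Corollary 5.4** *It is NP-hard to approximate the minimum value of $y_1y_2$ within any constant factor over a compact set given by linear and rotated second-order cone constraints. This holds even if all coefficients lie in $\{0,\pm1,\pm2\}$ and $y_1,y_2$ are positive on the set.*

*Proof.* For $g=y_1y_2$ we can take $z=0$, so the two forms are variables. Each constraint in Theorem 5.3 either has coefficients $\pm1$, or reads $v\ge2^qu$, where $q$ is an integer and each of $u,v$ is a non-negative variable or the constant $1$.

Expand $|q|$ in binary and introduce intermediate variables. This leaves polynomially many constraints $v'\ge\omega^{2^h}u'$ with $\omega\in\{2,\frac12\}$. Such a constraint is equivalent to the existence of $w_0,\ldots,w_h\ge0$ with

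$$w_0\ge\omega u',\qquad w_{i+1}u'\ge w_i^2\quad(0\le i<h),\qquad v'\ge w_h.$$

All new variables can be chosen between $u$ and $2^qu$. We may thus bound them by $u+v$, which makes the feasible set compact. Its projection is the original polytope. $\square$

### 5.3 Arithmetic Algorithms

In *mixed 0/1 feasibility* we are given an integer matrix $C$, an integer vector $h$ and a number $\ell\ge1$. We ask whether some $\xi\in[0,1]^\nu$ has $C\xi\ge h$ and $\xi_1,\ldots,\xi_\ell\in\{0,1\}$. An *arithmetic reduction* takes a number of steps polynomial in the dimensions of its input.

**Theorem 5.5** *If $d(g)\ge1$, mixed 0/1 feasibility has an arithmetic reduction to the coarse threshold problem. For $g=y_1y_2$, the coarse threshold problem, the threshold problem and mixed 0/1 feasibility are equivalent under arithmetic reductions.*

*Proof.* Let $H\ge1$ bound the absolute values of the entries of $C$ and $h$. Use (7) with two fixed digits, named $0$ and $1$. Add variables $\xi\in[0,1]^\nu$ and $\zeta\ge0$, with the constraints

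$$\xi_j\le p_{j1},\quad1-\xi_j\le p_{j0}\quad(j\le\ell),\qquad\zeta\le p_{10},\quad\zeta\le p_{11},\qquad C\xi+H\zeta\mathbf 1\ge h.$$

Choose $R_0>((\nu+1)H)^{\nu+2}$ satisfying (6). This takes polynomially many operations, and each $R_j$ takes a constant number of further multiplications.

The polytope is non-empty by Lemma 5.1(a), with $\xi=0$ and $\zeta=1$. If the given instance is feasible, part (b) with $\zeta=0$ shows that $\mathrm{OPT}\le\theta$.

Now suppose a point has $f\le2^N\theta$. By part (c), $\zeta<1/R_0$, and each of $\xi_1,\ldots,\xi_\ell$ is within $1/R_0$ of $0$ or $1$. Round these coordinates and fix them. Over the remaining coordinates, the linear program

$$\min\{\tau\ge0: C\xi+\tau\mathbf 1\ge h,\ 0\le\xi\le\mathbf 1\}$$

has value at most $(\nu+1)H/R_0<((\nu+1)H)^{-(\nu+1)}$. By Cramer's rule, this value is a rational with denominator at most $((\nu+1)H)^{\nu+1}$. It is therefore zero, and the given instance is feasible.

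For the second statement, it remains to reduce the threshold problem for $y_1y_2$ to mixed 0/1 feasibility. Clear denominators in $A$, $B$ and $b$, adjusting $\theta$, and let $H\ge2$ bound their entries in absolute value. The product is quasi-concave, so its minimum is attained at a vertex.

Introduce binary variables $\chi_{il}$ for $i\le n$ and $l\le r$, with $\sum_l\chi_{il}=1$. Introduce continuous variables $x,x'\in\mathbb R^n$ and $X\in\mathbb R^{n\times n}$. Require $Bx\ge b$ and $a_1^Tx'\le\theta$. Writing $B_l$ for row $l$ of $B$, require also that $\chi_{il}=1$ implies

$$B_lx=b_l,\qquad B_lx'=b_l\,a_2^Tx,\qquad B_lX=\text{the }i\text{th unit row vector}.$$

The third equation makes the selected rows invertible. The first then says that $x$ is a vertex, and the second that $x'=(a_2^Tx)x$. So the system is solvable exactly when some vertex has $(a_1^Tx)(a_2^Tx)\le\theta$.

By Cramer's rule, the continuous variables can be confined to $[-H',H']$ with $H'=(nH)^{2n+1}$. Each implication becomes linear if we allow its equations an error of $2nH^2H'(1-\chi_{il})$. Map $[-H',H']$ affinely to $[0,1]$, and clear the denominator of $\theta$. All of this takes polynomially many operations. $\square$

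A strongly polynomial constant-factor approximation for the product of two forms would thus decide satisfiability in polynomially many arithmetic operations. By the characterization of Allender et al. (2009), this means $\mathrm{NP}\subseteq\mathrm P^{\mathrm{PosSLP}}$, where PosSLP asks whether an integer given by an arithmetic circuit is positive. This inclusion is open, and it is not known to imply $\mathrm P=\mathrm{NP}$; see Bürgisser and Jindal (2024) for a conditional hardness result on PosSLP. The equivalence in Theorem 5.5 shows that, for the coarse threshold problem, the assumption on mixed 0/1 feasibility cannot be weakened.

The reduction also applies when a linear programming oracle is available. Approximating the product with $\mathrm{poly}(N)$ linear programs and arithmetic steps would solve mixed 0/1 feasibility with polynomially many of each.

### 5.4 The Exponent Cannot Be Lowered

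We return to bit operations. SETH (Impagliazzo and Paturi 2001) implies that, for every $\delta'>0$, satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $2^{(1-\delta')\nu}$ times a polynomial in the length of the formula.

Say that an instance has *scale $L$* if all non-zero entries of $A,B,b$ have the form $\pm2^q$ with $|q|\le L$, and if $\theta$ and the values of the forms on $P$ lie in $[2^{-L},2^L]$. We also require $\theta$ to be $g(\mathbf 1)$ times a power of two.

**Theorem 5.6** *Assume SETH. Let $d=d(g)\ge1$ and $0<\delta<1$. No algorithm solves the coarse threshold problem on floating-point instances of scale $L$ in time $L^{d-\delta}\mathrm{poly}(N)$. If $d\ge2$, the same holds for the ordinary binary encoding.*

*Proof.* Fix an integer basis of the $d$-dimensional space orthogonal to $F$. For a constant $s$, let the digits be the combinations of this basis with coefficients in $\{0,\ldots,2^s-1\}$. Then $Q=2^{sd}$ and $1+KE\le2^{s+c_0}$, where $c_0$ does not depend on $s$.

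Apply Lemma 5.2 to a formula with $\nu$ variables, using $\ell=\lceil\nu/(sd)\rceil$ blocks. Then $N$ is polynomial in the length of the formula, and the instance has scale

$$L=O(\log R_\ell)=O\big(2^{(1+c_0/s)\nu/d}N\big).$$

The supposed algorithm decides satisfiability in time $2^{(1+c_0/s)(1-\delta/d)\nu}\mathrm{poly}(N)$. For large $s$, this contradicts SETH.

Writing the instance in binary takes time $L\cdot\mathrm{poly}(N)$, which is within the same bound when $d\ge2$. $\square$

The exponent in this bound on time equals the exponent in the count of gap problems in Theorem 4.2. Moreover, instances of scale $L$ have $\log\kappa(B)\le L\cdot\mathrm{poly}(N)$. For products of $k\ge2$ forms, the exponent $k-1$ of $\log\kappa$ in Theorem 3.3 is therefore optimal in the same sense.

An arithmetic operation on rationals takes time nearly linear in their length, so we also obtain the following.

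**Corollary 5.7** *Assume SETH, and let $d(g)\ge2$ and $0<\delta<1$. No constant-factor approximation algorithm for (1) takes $\mathrm{poly}(N)$ arithmetic steps while keeping its numbers to $L^{d(g)-\delta}\mathrm{poly}(N)$ bits on instances of scale $L$.*

In particular, under SETH, neither a product of three forms nor a sum of two bi-linear terms has a strongly polynomial constant-factor approximation whose numbers are at most $\mathrm{poly}(N)$ times as long as those of the input.

## References

Allamigeon, X., P. Benchimol, S. Gaubert, and M. Joswig (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry 2*, 140–178.

Allender, E., P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen (2009). On the complexity of numerical analysis. *SIAM Journal on Computing 38*, 1987–2006.

Bringmann, K., M. Künnemann, and K. Węgrzycki (2019). Approximating APSP without scaling: Equivalence of approximate min-plus and exact min-max. In *Proceedings of STOC*.

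Bürgisser, P. and G. Jindal (2024). On the hardness of PosSLP. In *Proceedings of SODA*.

Diakonikolas, I. and M. Yannakakis (2008). Succinct approximate convex Pareto curves. In *Proceedings of SODA*, pp. 74–83.

Ekbatani, F., B. Natura, and L. A. Végh (2022). Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press.

Frank, A. and É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica 7*, 49–65.

Goyal, V. and R. Ravi (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters 41*, 191–196.

Helfrich, S., A. Herzel, S. Ruzika, and C. Thielen (2022). An approximation algorithm for a general class of multi-parametric optimization problems. *Journal of Combinatorial Optimization 44*.

Hildebrand, R., R. Weismantel, and K. Zemmer (2016). An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra. In *Proceedings of SODA*. arXiv:1507.00969.

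Hochbaum, D. S. (1994). Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research 19*, 390–409.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards 49*, 263–265.

Impagliazzo, R. and R. Paturi (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences 62*, 367–375.

Kern, W. and G. J. Woeginger (2007). Quadratic programming and combinatorial minimum weight product problems. *Mathematical Programming 110*, 641–649.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization 9*, 113–119.

Mittal, S. and A. S. Schulz (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming 141*, 103–120.

Papadimitriou, C. H. and M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pp. 86–92.

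Ramana, M. V. (1997). An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming 77*, 129–162.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pp. 104–127. University of North Carolina Press.

Tardos, É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research 34*, 250–256.

Vavasis, S. A. and Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming 74*, 79–120.
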